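\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{titlesec}
\titleformat{\section}[hang]{\scshape\filcenter}{\thesection. }{0pt}{}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HK}{\mathbb{HK}(\mathbf{B})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{On the Singular Values of skew-Hamiltonian Matrices\\
with a Prescribed Krylov Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every ordered basis $\mathbf{B}$ of a Lagrangian subspace of $\R^{2n}$ is the Krylov sequence of a real skew-Hamiltonian matrix. Saltenberger and Senn parametrized the set $\HK$ of these matrices and found an element of least $2$-norm and least Frobenius norm. Here, for a basis of any isotropic subspace of dimension at least two, all lists of singular values that occur in $\HK$ are determined. They are described by multiplicative inequalities of Horn type, each of which is needed for some basis. For Lagrangian subspaces, the eigenvalues and singular values that occur together are also characterized. Both results follow from a solution of the skew-Hamiltonian mapping problem $HX=Y$ with prescribed singular values, where $X$ has full column rank $k\le n$ and $X^TJ_{2n}Y=0$. As an application, the frequencies that gyroscopic forces can produce in an undamped system with given positive definite mass and stiffness matrices are identified.
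\end{abstract}

\section{Introduction}

This paper connects an inverse problem for Krylov spaces of skew-Hamiltonian matrices with Horn's inequalities for the eigenvalues of sums of Hermitian matrices. We begin with the inverse problem. Put
\[
J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}\in\R^{2n\times 2n}.
\]
A subspace $\mathcal L\subset\R^{2n}$ is \emph{isotropic} if $x^TJy=0$ for all $x,y\in\mathcal L$. Its dimension is then at most $n$, and it is \emph{Lagrangian} if the dimension equals $n$. A matrix $H\in\R^{2n\times2n}$ is \emph{skew-Hamiltonian} if $JH$ is skew-symmetric. The singular values of such a matrix come in pairs $\omega_1,\omega_1,\dots,\omega_n,\omega_n$ with $\omega_1\ge\dots\ge\omega_n\ge0$, and we write $\omega(H)=(\omega_1,\dots,\omega_n)$.

All Krylov spaces of a skew-Hamiltonian matrix are isotropic \cite[Prop.\,3.3]{MW}. Saltenberger and Senn \cite{SS} proved the converse by studying the following set.

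\begin{definition}\label{def:HK}
Suppose that $1\le k\le n-1$ and that $\mathbf B=(x_1,\dots,x_{k+1})$ is an ordered basis of an isotropic subspace of $\R^{2n}$. Then $\HK$ consists of the skew-Hamiltonian matrices $H\in\R^{2n\times2n}$ with $HX_L=X_R$, where
\[
X_L=[\,x_1\ \cdots\ x_k\,],\qquad X_R=[\,x_2\ \cdots\ x_{k+1}\,].
\]
With $X_L^+$ the Moore--Penrose inverse, we denote the nonzero singular values of $X_RX_L^+$, in nonincreasing order, by $\sigma(\mathbf B)=(\sigma_1,\dots,\sigma_k)$.
\end{definition}

Their main results concern the Lagrangian case and can be summarized as follows \cite[Thms.\,1--4, Cor.\,3]{SS}.

\begin{proposition}\label{prop:SS}
For $k=n-1$, the set $\HK$ is an affine space of dimension $n(n+1)/2$. It contains
\begin{equation}\label{eq:Hhat}
\widehat H=X_RX_L^++J^T(X_RX_L^+)^TJ,
\end{equation}
and $\widehat H$ minimizes both the $2$-norm and the Frobenius norm on $\HK$.
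\end{proposition}

The equation $HX_L=X_R$ is a structured mapping problem. Such problems were solved for a pair of vectors by Mackey, Mackey and Tisseur \cite{MMT} and for a pair of matrices by Adhikari and Alam \cite[Thms.\,3.1 and 3.3]{AA}. The latter paper gives a solvability criterion, all solutions, and the minimizers for the same two norms. These results find the minima of two particular functions of $\omega(H)$. Our aim is to find the whole range of $\omega(H)$ on $\HK$, that is, to prove the existence statement of Proposition~\ref{prop:SS} with all singular values prescribed.

To state the answer, let $[k]=\{1,\dots,k\}$. To a set $P=\{p_1<\dots<p_r\}$ of positive integers attach the partition $\lambda(P)=(p_r-r,\dots,p_1-1)$. Let $\mathcal I_k$ be the set of pairs $(P,Q)$ of nonempty subsets of $[k]$ with $|P|=|Q|$ whose Littlewood--Richardson coefficient satisfies
\[
c_{\lambda(P),\lambda(P)}^{\lambda(Q)}=1.
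\]
Thus $(P,P,Q)$ indexes one of Horn's inequalities; see \cite{Ful} for a survey.

\begin{definition}\label{def:comp}
Let $1\le k\le n$, and let $\omega\in\R^n$ and $\sigma\in\R^k$ be nonnegative and nonincreasing. The pair $(\omega,\sigma)$ is \emph{compatible} if, for all $(P,Q)\in\mathcal I_k$,
\begin{align}
\prod_{q\in Q}\sigma_q&\le\prod_{p\in P}\omega_p,\label{eq:U}\\
\prod_{q\in Q}\sigma_{k+1-q}&\ge\prod_{p\in P}\omega_{n+1-p}.\label{eq:L}
\end{align}
\end{definition}

Our main result (Theorem~\ref{thm:main}) is that \emph{$\HK$ contains a matrix with $\omega(H)=\omega$ if and only if $(\omega,\sigma(\mathbf B))$ is compatible}, and that this statement becomes false if any one of the inequalities is dropped. For a Lagrangian subspace of $\R^8$, for instance, the conditions are
\[
\begin{array}{lllll}
\sigma_1\le\omega_1,&\sigma_3\le\omega_2,&\sigma_1\sigma_2\le\omega_1\omega_2,&
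\sigma_2\sigma_3\le\omega_1\omega_3,&\sigma_1\sigma_2\sigma_3\le\omega_1\omega_2\omega_3,\\[2pt]
\sigma_3\ge\omega_4,&\sigma_1\ge\omega_3,&\sigma_2\sigma_3\ge\omega_3\omega_4,&
\sigma_1\sigma_2\ge\omega_2\omega_4,&\sigma_1\sigma_2\sigma_3\ge\omega_2\omega_3\omega_4.
\end{array}
\]
For $\sigma=(1,1,1)$ and $\omega=(2,2,\frac14,\frac14)$ only $\sigma_2\sigma_3\le\omega_1\omega_3$ fails. Hence interlacing and log-majorization alone do not decide the problem.

In a suitable orthonormal basis, $JH$ is a skew-symmetric matrix with a zero diagonal block and a prescribed off-diagonal block. Off-diagonal blocks of Hermitian matrices with a given spectrum are studied in \cite{LP,FFLP,Par}. There both diagonal blocks are free and the inequalities are additive. The zero block makes our problem multiplicative. Multiplicative Horn inequalities are known to describe the singular values of a matrix product \cite{Kly2}, but the matrix we have to control is $(\re(A^{-1}))^{-1}\re A$, for a Hermitian $A$ with given spectrum, and the spectra of its two factors are not fixed. To our knowledge, this problem has not been solved before.

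The proof uses the stability of triples of flags, following Klyachko \cite{Kly1} and Belkale \cite{Bel}. What we add is a determinant inequality that makes this notion applicable (Lemma~\ref{lem:key}) and a degree argument that produces the required matrix (Theorem~\ref{thm:square}). The idea of deforming a multiplicative spectral problem into an additive one also appears, with different methods, in \cite{AMW}.

The remainder of the paper has three parts.
\begin{itemize}
\item[(a)] Section~\ref{sec:construction} determines the singular values of the skew-Hamiltonian solutions of $HX=Y$ when $X$ has full column rank $k\le n$ and $X^TJY=0$ (Theorem~\ref{thm:mapping}). The description of the singular values in $\HK$ and its irredundancy follow (Theorem~\ref{thm:main}).
\item[(b)] Section~\ref{sec:special} shows that $\widehat H$ is minimal in every unitarily invariant norm (Corollary~\ref{cor:norm}) and simplifies the inequalities for orthonormal bases (Corollary~\ref{cor:orth}). For Lagrangian subspaces, eigenvalues and singular values are then prescribed together (Theorem~\ref{thm:eig}).
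\item[(c)] Section~\ref{sec:appl} solves the frequency assignment problem for gyroscopic forces in undamped systems with positive definite mass and stiffness matrices (Corollary~\ref{cor:gyro}).
\end{itemize}

\subsection{Notation and preliminary results}

Real and imaginary parts of matrices are taken entrywise, and $A^*$ is the conjugate transpose. Exponentials, logarithms and inequalities of vectors are also meant entrywise. For $P\subset[n]$ and $w\in\R^n$ we write
\[
w(P)=\sum_{p\in P}w_p,\quad P^c=[n]\setminus P,\quad P^\vee=\{n+1-p:p\in P\},\quad w^\vee=(-w_n,\dots,-w_1).
\]
A nonzero coefficient $c_{\lambda,\lambda}^\nu$ requires $\lambda\subset\nu$ and $|\nu|=2|\lambda|$. Therefore
\begin{equation}\label{eq:nested}
\mathcal I_k=\{(P,Q)\in\mathcal I_n: Q\subset[k]\}\qquad(k\le n).
\end{equation}
The partition $\lambda((P^c)^\vee)$ is conjugate to $\lambda(P)$, and conjugation preserves Littlewood--Richardson coefficients. For $k=n$, $\omega=e^u$ and $\sigma=e^v$, the system \eqref{eq:L} is thus the same as
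\begin{equation}\label{eq:dual}
v(Q^c)\ge u(P^c)\qquad\text{for all }(P,Q)\in\mathcal I_n\cup\{(\emptyset,\emptyset)\}.
\end{equation}
Consequently, for nonincreasing $u,v\in\R^n$, the pair $(e^u,e^v)$ is compatible if and only if
\begin{equation}\label{eq:cone}
v([n])=u([n])\qquad\text{and}\qquad v(Q)\le u(P)\quad\text{for all }(P,Q)\in\mathcal I_n.
\end{equation}
We denote the cone of these pairs $(u,v)$ by $\mathcal C_n$.

A \emph{flag} $F$ is a chain of subspaces $0=F_0\subset F_1\subset\dots\subset F_n=\C^n$ with $\dim F_i=i$. A subspace or a flag is \emph{real} if it equals its complex conjugate. The orthogonal projector onto a subspace $W$ is $\Pi(W)$, and
\[
\pos(W,F)=\{i\in[n]: W\cap F_i\ne W\cap F_{i-1}\}.
\]
Let $B$ be self-adjoint for some inner product on $\C^n$, with eigenvalues $\beta_1\ge\dots\ge\beta_n$. We call $F$ an \emph{eigenflag} of $B$ if each $F_i$ is $B$-invariant and $B|_{F_i}$ has the eigenvalues $\beta_1,\dots,\beta_i$.

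\begin{proposition}\label{prop:CF}
Let $B$ and $\beta$ be as above.
\begin{itemize}
\item[(i)] If $F$ is an eigenflag of $B$ and $\pos(W,F)=\{i_1<\dots<i_r\}$, then the $a$-th largest eigenvalue of the compression of $B$ to $W$ is at least $\beta_{i_a}$.
\item[(ii)] If $B$ is real symmetric, a nonincreasing $\mu\in\R^k$ is the spectrum of $V^TBV$ for some real $V$ with $V^TV=I_k$ if and only if $\beta_i\ge\mu_i\ge\beta_{i+n-k}$ for all $i\in[k]$.
\end{itemize}
\end{proposition}

Part (i) is the Courant--Fischer theorem applied to $W\cap F_{i_a}$. Part (ii) is Cauchy's interlacing theorem with its converse \cite{FP}.

For $P=\{p_1<\dots<p_r\}\subset[n]$, the Schubert variety $\mathcal V_P(F)$ consists of the $r$-dimensional subspaces $W\subset\C^n$ with $\dim(W\cap F_{p_a})\ge a$ for all $a$. We need two standard facts from Schubert calculus, the second of which rests on Kleiman's transversality theorem; see \cite{Ful,FulYT,Kle}.

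\begin{proposition}\label{prop:schubert}
For flags $E,F,G$ and nonempty $P,Q\subset[n]$ with $|P|=|Q|$, put
\[
\mathcal V(P,Q)=\mathcal V_{P^\vee}(E)\cap\mathcal V_{P^\vee}(F)\cap\mathcal V_Q(G).
\]
\begin{itemize}
\item[(i)] If $(P,Q)\in\mathcal I_n$, then $\mathcal V(P,Q)\neq\emptyset$.
\item[(ii)] For $(E,F,G)$ in a nonempty Zariski open set, every nonempty $\mathcal V(P,Q)$ has dimension $|\lambda(Q)|-2|\lambda(P)|$. If this dimension is zero, it consists of exactly $c_{\lambda(P),\lambda(P)}^{\lambda(Q)}$ points.
\end{itemize}
\end{proposition}

We always take $F=\overline E$ and $G$ real, and we call the pair $(E,G)$ \emph{generic} if $(E,\overline E,G)$ lies in the open set of (ii). Generic pairs exist. Indeed, represent three flags by the columns of $T_1+\imath T_2$, $T_1-\imath T_2$ and $T_3$. A nonzero polynomial in the entries of $T_1,T_2,T_3$ cannot vanish on all triples of real matrices.

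The last tool is the theorem of Knutson, Tao and Woodward \cite{KTW}. It is used only for irredundancy.

\begin{proposition}\label{prop:KTW}
On the set of triples of nonincreasing vectors $a,a',b\in\R^k$ with $b([k])=a([k])+a'([k])$, consider the inequalities $b(Q)\le a(P)+a'(P')$, where $P,P',Q\subset[k]$ have a common cardinality $r$ with $0<r<k$ and $c_{\lambda(P),\lambda(P')}^{\lambda(Q)}=1$. None of these inequalities follows from the others.
\end{proposition}

\section{Construction and characterization of the singular values in $\HK$}
\label{sec:construction}

\subsection{Reduction to a problem for Hermitian matrices}

Let $\omega$ and $\sigma$ be vectors as in Definition~\ref{def:comp}. We call $(\omega,\sigma)$ \emph{attainable} if there are a skew-symmetric $M\in\R^{2n\times2n}$ with singular values $\omega_1,\omega_1,\dots,\omega_n,\omega_n$ and a matrix $Z\in\R^{2n\times k}$ such that
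\begin{equation}\label{eq:att}
Z^TZ=I_k,\qquad Z^TMZ=0,\qquad MZ\text{ has the singular values }\sigma_1,\dots,\sigma_k.
\end{equation}
By compactness, a limit of attainable pairs is attainable.

\begin{lemma}\label{lem:reduce}
Let $X,Y\in\R^{2n\times k}$ with $\operatorname{rank}X=k\le n$ and $X^TJY=0$, and let $\sigma$ list the $k$ largest singular values of $YX^+$. A skew-Hamiltonian $H$ with $HX=Y$ and $\omega(H)=\omega$ exists if and only if $(\omega,\sigma)$ is attainable.
\end{lemma}

\begin{proof}
Multiplying $X$ and $Y$ on the right by the same nonsingular matrix changes neither the problem nor $YX^+$. We may thus assume that $X^TX=I_k$ and $Y^TY=\Sigma^2$, where $\Sigma=\diag(\sigma)$. Since $X^TJY=0$ and $2k\le 2n$, we can write $JY=X'\Sigma$, where $[\,X\ X'\,]$ has orthonormal columns.

If $H$ exists, then $M=JH$ and $Z=X$ satisfy \eqref{eq:att}. Conversely, assume \eqref{eq:att}. After multiplying $Z$ on the right by an orthogonal matrix, we have in the same way $MZ=Z'\Sigma$, where $[\,Z\ Z'\,]$ has orthonormal columns. Choose an orthogonal $O$ with $O[\,Z\ Z'\,]=[\,X\ X'\,]$. Then $H=J^TOMO^T$ is skew-Hamiltonian, $\omega(H)=\omega$, and $HX=J^TX'\Sigma=Y$.
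\end{proof}

For a Hermitian positive definite matrix $A$ we define
\[
\Gamma(A)=\big(\re(A^{-1})\big)^{-1}\re A.
\]
This real matrix is self-adjoint and positive definite for the inner product given by $\re(A^{-1})$. From $\re(A^{-1})=A^{-1}(\re A)\overline A^{\,-1}$ we obtain
\begin{equation}\label{eq:detGamma}
\det\Gamma(A)=(\det A)^2.
\end{equation}

\begin{lemma}\label{lem:herm}
Let $k=n$ and $\omega_n>0$. Then $(\omega,\sigma)$ is attainable if and only if there is a Hermitian $A\in\C^{n\times n}$ with eigenvalues $\omega_1,\dots,\omega_n$ such that $\Gamma(A)$ has the eigenvalues $\sigma_1^2,\dots,\sigma_n^2$.
\end{lemma}

\begin{proof}
Up to orthogonal similarity, $M=\left[\begin{smallmatrix}0&\Omega\\-\Omega&0\end{smallmatrix}\right]$ with $\Omega=\diag(\omega)$. For any $Z=\left[\begin{smallmatrix}Z_1\\Z_2\end{smallmatrix}\right]\in\R^{2n\times n}$ put $U=\Omega^{1/2}(Z_1+\imath Z_2)$. Then
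\[
\im(U^*U)=Z^TMZ,\qquad \re(U^*U)=Z^T(\Omega\oplus\Omega)Z.
\]
Hence the $n$-dimensional subspaces on which the form $x^TMy$ vanishes are exactly the ranges of those $Z$ for which $U$ is unitary. For such a $Z$, the matrix $A=U^*\Omega U$ satisfies $\re(A^{-1})=Z^TZ$ and $\re A=Z^TM^TMZ$. The squared singular values of the restriction of $M$ to $\range(Z)$ are therefore the eigenvalues of $\Gamma(A)$. As $U$ runs through the unitary group, $A$ runs through all Hermitian matrices with spectrum $\omega$.
\end{proof}

\subsection{Two lemmas on flags}

For a flag $F$, a nonincreasing $w\in\R^n$ and a subspace $W\subset\C^n$, let
\begin{equation}\label{eq:deg}
\deg_{F,w}(W)=w(\pos(W,F))=w_n\dim W+\sum_{i=1}^{n-1}(w_i-w_{i+1})\dim(W\cap F_i).
\end{equation}
Given nonincreasing $u,v\in\R^n$, a flag $E$ and a real flag $G$, we put
\[
d(W)=d_{E,G}(W)=\deg_{G,v}(W)+\tfrac12\deg_{E,u^\vee}(W)+\tfrac12\deg_{\overline E,u^\vee}(W).
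\]
The function $d$ takes finitely many values and depends linearly on $(u,v)$. It satisfies $d(0)=0$ and $d(\overline W)=d(W)$. By \eqref{eq:deg} it also satisfies
\begin{equation}\label{eq:super}
d(W)+d(W')\le d(W+W')+d(W\cap W').
\end{equation}
A real subspace $W$ has the same position with respect to $E$ and $\overline E$. We say that it has \emph{type} $(P,Q)$ if $\pos(W,E)=P^\vee$ and $\pos(W,G)=Q$. In this case $d(W)=v(Q)-u(P)$. For subspaces that need not be real, the monotonicity of $u^\vee$ and $v$ gives
\begin{equation}\label{eq:dV}
d(W)\ge v(Q)-u(P)\qquad\text{for all }W\in\mathcal V(P,Q).
\end{equation}

The next lemma is the link between $\Gamma(A)$ and Horn's inequalities.

\begin{lemma}\label{lem:key}
Let $A$ be Hermitian with spectrum $e^u$, and let $\Gamma(A)$ have spectrum $e^{2v}$, where $u$ and $v$ are nonincreasing. If $E$ is an eigenflag of $-A$ and $G$ is a real eigenflag of $\Gamma(A)$, then $d_{E,G}(W)\le0$ for every subspace $W\subset\C^n$.
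\end{lemma}

\begin{proof}
First let $W\ne0$ be real and of type $(P,Q)$. Let the columns of $V$ be a real orthonormal basis of $W$, and put $A_W=V^TAV$. Proposition~\ref{prop:CF}(i), applied to $-A$ and to $\Gamma(A)$, yields
\[
\det A_W\le e^{u(P)},\qquad
e^{2v(Q)}\le\frac{\det\big(V^T(\re A)V\big)}{\det\big(V^T\re(A^{-1})V\big)}.
\]
The Schur complement formula shows that $V^TA^{-1}V-A_W^{-1}$ is positive semidefinite. The same is then true of its real part $V^T\re(A^{-1})V-\re(A_W^{-1})$. Using \eqref{eq:detGamma} for $A_W$, we find
\[
e^{2v(Q)}\le\frac{\det\re A_W}{\det\re(A_W^{-1})}=(\det A_W)^2\le e^{2u(P)}.
\]
Thus $d(W)\le0$. For an arbitrary $W$, the subspaces $W+\overline W$ and $W\cap\overline W$ are real, and \eqref{eq:super} gives $2d(W)\le d(W+\overline W)+d(W\cap\overline W)\le0$.
\end{proof}

The second lemma adapts Belkale's uniqueness argument \cite{Bel}. Invariance under conjugation is the reason why only triples of the form $(P,P,Q)$ appear.

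\begin{lemma}\label{lem:HN}
Let $(E,G)$ be generic. Among the subspaces that maximize $d$ there is one, $W_0$, that contains all the others, and $W_0$ is real. If $W_0\neq0$, its type $(P,Q)$ belongs to $\mathcal I_n$, and $v_q>v_{q+1}$ whenever $q\in Q$ and $q+1\in Q^c$.

In particular, $d\le0$ holds if and only if $v(Q)\le u(P)$ for all $(P,Q)\in\mathcal I_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:super}, the sum of two maximizers is a maximizer. So $W_0$ exists, and it is real because $d(\overline{W_0})=d(W_0)$. Suppose $W_0\ne0$. By \eqref{eq:dV}, every element of $\mathcal V(P,Q)$ is a maximizer of the same dimension as $W_0$. Hence $\mathcal V(P,Q)=\{W_0\}$, and Proposition~\ref{prop:schubert}(ii) gives $(P,Q)\in\mathcal I_n$.

Assume that $q\in Q$, $q+1\in Q^c$ and $v_q=v_{q+1}$. Form $Q'$ from $Q$ by replacing $q$ with $q+1$. Then $W_0\in\mathcal V(P,Q')$ and $v(Q')=v(Q)$, so again $\mathcal V(P,Q')=\{W_0\}$. This contradicts Proposition~\ref{prop:schubert}(ii), since $|\lambda(Q')|-2|\lambda(P)|=1$.

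Finally, if the inequalities for $\mathcal I_n$ hold, then $\max d=d(W_0)\le0$. The converse follows from \eqref{eq:dV} and Proposition~\ref{prop:schubert}(i).
\end{proof}

\subsection{The construction for $k=n$}

The following theorem contains the main step of our argument.

\begin{theorem}\label{thm:square}
Let $u,v\in\R^n$ be nonincreasing. Then $(e^u,e^v)$ is attainable if and only if $(u,v)\in\mathcal C_n$.
\end{theorem}

\begin{proof}
Suppose that $(e^u,e^v)$ is attainable, and take $A$ from Lemma~\ref{lem:herm}. The equality in \eqref{eq:cone} is \eqref{eq:detGamma}. The inequalities follow from Lemma~\ref{lem:key}, Proposition~\ref{prop:schubert}(i) and \eqref{eq:dV}.

Conversely, let $(u,v)\in\mathcal C_n$. The case $n=1$ is trivial, so let $n\ge2$. Fix a generic pair $(E,G)$. By Lemma~\ref{lem:HN}, the function $d=d_{E,G}$ is nonpositive.

\medskip\noindent\emph{Step 1: strict inequalities.}
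Let $\rho_i=(n+1)/2-i$. For $|P|=r$ we have $\rho(P)=r(n-r)/2-|\lambda(P)|$. If $(P,Q)$ is the type of a real subspace of dimension $r\geq1$, then $|\lambda(Q)|\ge2|\lambda(P)|$ by Proposition~\ref{prop:schubert}(ii), and so
\begin{equation}\label{eq:rho}
\rho(Q)-2\rho(P)=-\tfrac12r(n-r)-|\lambda(Q)|+2|\lambda(P)|\le-\tfrac12r(n-r).
\end{equation}
Since limits of attainable pairs are attainable, we may replace $(u,v)$ by $(u+2\varepsilon\rho,v+\varepsilon\rho)$ with $\varepsilon>0$. We can therefore assume that
\begin{equation}\label{eq:stable}
d(\C^n)=0,\qquad d(W)<0\quad\text{for all real }W\text{ with }0\ne W\ne\C^n.
\end{equation}

\noindent\emph{Step 2: a homotopy.}
For a flag $F$ and a nonincreasing $w$, let
\[
D(F,w)=w_nI_n+\sum_{i=1}^{n-1}(w_i-w_{i+1})\Pi(F_i).
\]
This is the Hermitian matrix with spectrum $w$ and eigenflag $F$. For any flag $E'$, any real flag $G'$ and $0<t\le1$, define
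\begin{gather*}
A_t=\exp\big(-tD(E',u^\vee)\big),\qquad N_t=\big(\re(A_t^{-1})\big)^{1/2},\\
\Psi_t(E',G')=D(N_tG',v)-\frac1{2t}\log\big(N_t^{-1}(\re A_t)N_t^{-1}\big).
\end{gather*}
The matrix $A_t$ has spectrum $e^{tu}$, and $E'$ is an eigenflag of $-A_t$. By \eqref{eq:detGamma}, $\Psi_t$ has trace $v([n])-u([n])=0$. It therefore takes values in the space $\mathcal S$ of real symmetric $n\times n$ matrices with trace zero, which we equip with the inner product $\tr(SS')$.

As $t\to0$ we have, uniformly in $E'$,
\[
N_t=I_n+O(t),\qquad N_t^{-1}(\re A_t)N_t^{-1}=I_n-2t\re D(E',u^\vee)+O(t^2).
\]
Thus $\Psi$ becomes jointly continuous in $(t,E',G')$ for $0\le t\le1$ if we set
\[
\Psi_0(E',G')=D(G',v)+\re D(E',u^\vee).
\]
We claim that, for every $t\in[0,1]$,
\begin{equation}\label{eq:zero}
\Psi_t(E',G')=0\quad\Longrightarrow\quad d_{E',G'}(W)\le0\ \text{ for all real }W.
\end{equation}
For $t>0$, the equation $\Psi_t(E',G')=0$ says that
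\begin{equation}\label{eq:Gammat}
\Gamma(A_t)=N_t^{-1}\exp\big(2tD(N_tG',v)\big)N_t .
\end{equation}
So $\Gamma(A_t)$ has spectrum $e^{2tv}$ and eigenflag $G'$, and Lemma~\ref{lem:key} applies to $(tu,tv)$. For $t=0$ we use that $\Pi(W)$ is real symmetric. Proposition~\ref{prop:CF}(i) then gives
\[
0=\tr\big(\Pi(W)D(G',v)\big)+\tr\big(\Pi(W)D(E',u^\vee)\big)\ge d_{E',G'}(W).
\]
This proves \eqref{eq:zero}. Now define $\Phi_t:\mathcal S\to\mathcal S$ by $\Phi_t(S)=\Psi_t(e^SE,e^SG)$. By \eqref{eq:Gammat} and Lemma~\ref{lem:herm}, it suffices to show that $\Phi_1$ has a zero.

\medskip\noindent\emph{Step 3: the zeros of $\Phi_t$ are bounded uniformly in $t$.}
Suppose that $\Phi_{t_j}(S_j)=0$ and $\|S_j\|_F\to\infty$. Since $\tr S_j=0$, we have $\det e^{S_j}=1$ and $\|e^{S_j}\|_2\to\infty$. Put $g_j=e^{S_j}/\|e^{S_j}\|_2$. Along a subsequence,
\[
t_j\to t,\qquad g_j\to g,\qquad g_jE\to E',\qquad g_jG\to G'.
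\]
The matrix $g$ is real, nonzero and singular, and $\Psi_t(E',G')=0$ by continuity. Let $W$ and $W'$ be the kernel and the range of $g$ in $\C^n$. Both are real, and $0\neq W\ne\C^n$.

Let $F$ be one of the flags $E,\overline E,G$, and let $F'$ be the corresponding limit flag. Then $gF_i\subset W'\cap F'_i$, and hence
\[
\dim(W'\cap F_i')\ge i-\dim(W\cap F_i),
\]
with equality for $i=n$. From \eqref{eq:deg} and \eqref{eq:stable} we obtain
\[
d_{E',G'}(W')\ge d(\C^n)-d(W)>0,
\]
which contradicts \eqref{eq:zero}.

\medskip\noindent\emph{Step 4: $\Phi_0$ points outward on large spheres.}
This is the convexity argument of Kempf and Ness \cite{KN}, which we carry out for our situation. Fix $S\in\mathcal S$ with $\|S\|_F=1$, and put $f_S(\tau)=\tr(S\Phi_0(\tau S))$. We work in a real orthonormal basis in which $S=\diag(s)$ with $s_1\le\dots\le s_n$. Let $W_j$ be the span of the first $j$ basis vectors, and write $W_\bullet$ for the resulting real flag.

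Let $F$ be a flag, let the columns of $V$ be a basis of $F_i$, and let $V_T$ consist of the rows of $V$ indexed by $T$. By the Cauchy--Binet formula,
\[
\tr\big(S\,\Pi(e^{\tau S}F_i)\big)
=\frac12\frac{\partial}{\partial\tau}\log\det(V^*e^{2\tau S}V)
=\frac12\frac{\partial}{\partial\tau}\log\sum_{|T|=i}|\det V_T|^2e^{2\tau s(T)}.
\]
This is the derivative of a convex function, so it is nondecreasing in $\tau$. Its limit for $\tau\to\infty$ is the largest $s(T)$ with $\det V_T\ne0$. The column echelon form of $V$ shows that $\det V_T\neq0$ for $T=\pos(F_i,W_\bullet)$. The limit is thus at least
\[
is_n-\sum_{j=1}^{n-1}(s_{j+1}-s_j)\dim(F_i\cap W_j),
\]
with equality for $i=n$. It follows that $\tr(SD(e^{\tau S}F,w))$ is nondecreasing in $\tau$, with limit at least
\[
s_nw([n])-\sum_{j=1}^{n-1}(s_{j+1}-s_j)\deg_{F,w}(W_j).
\]
Add these bounds for $(F,w)=(G,v)$ and $(F,w)=(E,u^\vee)$. We find that $f_S$ is nondecreasing and, by \eqref{eq:stable}, that
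\[
\lim_{\tau\to\infty}f_S(\tau)\ge-\sum_{j=1}^{n-1}(s_{j+1}-s_j)\,d(W_j)>0.
\]
The open sets $\{S:f_S(\tau)>0\}$ therefore increase with $\tau$ and cover the compact unit sphere of $\mathcal S$. Hence $\tr(S\Phi_0(S))>0$ for all $S\in\mathcal S$ of sufficiently large norm.

\medskip
Now choose an open ball around $0$ in $\mathcal S$ that contains all zeros of all $\Phi_t$ and on whose boundary $\tr(S\Phi_0(S))>0$. The linear homotopy from the identity to $\Phi_0$ has no zero on the boundary, and neither has the homotopy $\Phi_t$. So $\Phi_1$ has Brouwer degree one on this ball and must have a zero.
\end{proof}

At $t=0$ the problem asks for a Hermitian matrix with spectrum $u$ whose real part has spectrum $v$. This additive problem falls under the real convexity theorem of O'Shea and Sjamaar \cite{OS}. The passage to $t=1$ is possible because, by Lemma~\ref{lem:key}, the same function $d$ controls the zeros for every $t$.

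\subsection{The general case}

To reach $k<n$ and to allow zero singular values, we interpolate between the systems \eqref{eq:U} and \eqref{eq:L}. The following lemma is a version, for the shorter list $\mathcal I_n$, of a result of Bercovici, Li and Timotin \cite[Prop.\,3.2]{BLT}.

\begin{lemma}\label{lem:interp}
Let $u,v',v''\in\R^n$ be nonincreasing with $v'\le v''$. Suppose that $(e^u,e^{v'})$ satisfies \eqref{eq:U} and $(e^u,e^{v''})$ satisfies \eqref{eq:L}, both with $k=n$. Then there is a $v$ with $v'\le v\le v''$ and $(u,v)\in\mathcal C_n$.
\end{lemma}

\begin{proof}
Consider the nonincreasing $v$ with $v'\le v\le v''$ that satisfy the inequalities in \eqref{eq:cone}. They form a nonempty compact set. Choose one with maximal $v([n])$, and assume that $v([n])<u([n])$.

Fix a generic pair $(E,G)$. By Lemma~\ref{lem:HN}, $\max d=0$. Let $(P,Q)$ be the type of $W_0$, which is $(\emptyset,\emptyset)$ if $W_0=0$. Since $v(Q)=u(P)$, the inequalities \eqref{eq:dual} for $v''$ give
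\[
v(Q^c)<u(P^c)\le v''(Q^c).
\]
Let $l$ be the smallest element of $Q^c$ with $v_l<v_l''$. If $l>1$, then $v_{l-1}>v_l$. For $l-1\in Q$ this is part of Lemma~\ref{lem:HN}, and otherwise $v_{l-1}=v''_{l-1}\ge v_l''>v_l$.

A small increase of $v_l$ thus keeps $v$ nonincreasing and below $v''$. Every subspace with $d(W)=0$ lies in $W_0$, so that $\pos(W,G)\subset Q$ and $d(W)$ is not affected. The finitely many negative values of $d$ stay negative. Hence $d\le0$ is preserved, and by Lemma~\ref{lem:HN} so are the inequalities in \eqref{eq:cone}. This contradicts the choice of $v$.
\end{proof}

\begin{theorem}\label{thm:mapping}
Let $1\le k\le n$, and let $X,Y\in\R^{2n\times k}$ satisfy $\operatorname{rank}X=k$ and $X^TJY=0$. Let $\sigma$ list the $k$ largest singular values of $YX^+$, and let $\omega\in\R^n$ be nonnegative and nonincreasing. There is a skew-Hamiltonian $H\in\R^{2n\times2n}$ with
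\[
HX=Y\qquad\text{and}\qquad\omega(H)=\omega
\]
if and only if $(\omega,\sigma)$ is compatible.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} we have to show that the attainable pairs are the compatible ones.

Assume \eqref{eq:att}. If $x^TMy$ vanishes on a subspace $\mathcal Z$ of dimension $j<n$, then $(M\mathcal Z)^\perp$ has dimension at least $2n-j>j$. So $\mathcal Z$ can be enlarged by one vector without losing this property. In a suitable orthonormal basis that starts with the columns of $Z$, we therefore have
\[
M=\begin{bmatrix}0&-B^T\\B&M_{22}\end{bmatrix},\qquad B\in\R^{n\times n},
\]
and $\sigma$ lists the singular values of the first $k$ columns of $B$. Compatibility is preserved under limits, so we may perturb $B$ and assume that it is nonsingular. Then $M$ is nonsingular too. Let $\alpha$ list the singular values of $B$. By Theorem~\ref{thm:square}, $(\omega,\alpha)$ is compatible. Interlacing gives $\sigma_q\le\alpha_q$ and $\sigma_{k+1-q}\ge\alpha_{n+1-q}$ for $q\in[k]$. Since $\mathcal I_k\subset\mathcal I_n$, the pair $(\omega,\sigma)$ is compatible.

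Conversely, let $(\omega,\sigma)$ be compatible. For a vector $y$, let $y^{(\varepsilon)}$ be obtained by replacing its zero entries with $\varepsilon$. Fix $\eta>0$ smaller than all positive entries of $\omega$ and $\sigma$. For sufficiently small $\varepsilon\in(0,\eta]$, the pair $(\omega^{(\varepsilon)},\sigma^{(\eta)})$ satisfies \eqref{eq:L}. Indeed, the left-hand sides are positive and have not decreased, while each right-hand side is either unchanged or tends to zero with $\varepsilon$. Fix such an $\varepsilon$ and consider the vectors
\[
\alpha'=(\sigma^{(\delta)},\delta,\dots,\delta),\qquad
\alpha''=(\delta^{-1},\dots,\delta^{-1},\sigma^{(\eta)})
\]
in $\R^n$. For sufficiently small $\delta>0$ they are nonincreasing with $\alpha'\le\alpha''$. Moreover, $(\omega^{(\varepsilon)},\alpha')$ satisfies \eqref{eq:U} and $(\omega^{(\varepsilon)},\alpha'')$ satisfies \eqref{eq:L}, for all of $\mathcal I_n$. To see this, note that an inequality involving $\delta$ holds once $\delta$ is small. Every other inequality has $Q\subset[k]$, so by \eqref{eq:nested} it follows from one already known.

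Lemma~\ref{lem:interp} and Theorem~\ref{thm:square} now give an attainable pair $(\omega^{(\varepsilon)},\alpha)$ with $\alpha'\le\alpha\le\alpha''$. Let $M$ and $Z\in\R^{2n\times n}$ realize it. Put $\tilde\sigma_q=\min\{\alpha_q,\sigma_q^{(\eta)}\}$ for $q\in[k]$. Then $\tilde\sigma$ is nonincreasing and
\[
\alpha_q\ge\tilde\sigma_q\ge\alpha_{q+n-k},\qquad \sigma_q\le\tilde\sigma_q\le\sigma^{(\eta)}_q.
\]
Proposition~\ref{prop:CF}(ii), applied to $Z^TM^TMZ$, yields $V\in\R^{n\times k}$ with $V^TV=I_k$ such that $MZV$ has the singular values $\tilde\sigma$. Thus $(\omega^{(\varepsilon)},\tilde\sigma)$ is attainable. Letting $\eta\to0$ shows that $(\omega,\sigma)$ is attainable.
\end{proof}

We can now prove the result announced in the introduction.

\begin{theorem}\label{thm:main}
Suppose that $\mathcal L\subset\R^{2n}$ is isotropic of dimension $k+1$, where $1\le k\le n-1$.
\begin{itemize}
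\item[(i)] For every ordered basis $\mathbf B$ of $\mathcal L$,
\[
\{\omega(H):H\in\HK\}=\{\omega:(\omega,\sigma(\mathbf B))\text{ is compatible}\}.
\]
In particular, the vectors $\log\omega(H)$ of the nonsingular $H\in\HK$ form a convex polyhedron.
\item[(ii)] For each of the $2|\mathcal I_k|$ inequalities \eqref{eq:U}, \eqref{eq:L} there are an ordered basis $\mathbf B$ of $\mathcal L$ and a positive nonincreasing $\omega$ such that $(\omega,\sigma(\mathbf B))$ violates this inequality and no other.
\end{itemize}
\end{theorem}

\begin{proof}
Isotropy gives $X_L^TJX_R=0$, so (i) follows from Theorem~\ref{thm:mapping}.

For (ii), note first that every positive nonincreasing $\sigma\in\R^k$ is of the form $\sigma(\mathbf B)$. It suffices to take $x_j=\sigma_1\cdots\sigma_{j-1}z_j$ for an orthonormal basis $z_1,\dots,z_{k+1}$ of $\mathcal L$. The substitution $\omega_i\mapsto1/\omega_{n+1-i}$, $\sigma_i\mapsto1/\sigma_{k+1-i}$ interchanges \eqref{eq:U} and \eqref{eq:L}. So we only need to treat the inequality \eqref{eq:U} for a given $(P,Q)\in\mathcal I_k$.

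We use the following observation. Let $(u,v)\in\mathcal C_k$ with $u$ strictly decreasing, and extend $u$ to a vector in $\R^n$ by $n-k$ equal entries smaller than $u_k$. Then $u_{n+1-p}<u_{k+1-p}$ for all $p\in[k]$. Hence the extended pair $(e^u,e^v)$ satisfies all of \eqref{eq:L} strictly, and so do all nearby pairs.

Let $\rho\in\R^k$ be given by $\rho_i=(k+1)/2-i$. The identity in \eqref{eq:rho}, with $k$ in place of $n$, shows that $(2\rho,\rho)\in\mathcal C_k$ and that all its inequalities with fewer than $k$ indices on each side are strict. If $P=Q=[k]$, we extend this pair as above and add a small positive constant to all entries of its second vector. This violates only the inequality for $(P,Q)$.

If $|P|<k$, Proposition~\ref{prop:KTW} gives a triple $(a,a',b)$ that violates only the inequality indexed by $(P,P,Q)$. Put
\[
(u_\tau,v_\tau)=(a+a'+2\tau\rho,\ b+\tau\rho),\qquad\tau\ge0.
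\]
These pairs satisfy all conditions defining $\mathcal C_k$ except possibly the one for $(P,Q)$. That condition fails exactly for $\tau<\tau_0$, for some $\tau_0>0$. Apply the observation to $(u_{\tau_0},v_{\tau_0})$ and take $\tau$ slightly smaller than $\tau_0$.
\end{proof}

\section{Special elements in $\HK$}\label{sec:special}

\subsection{Matrices in $\HK$ with smallest unitarily invariant norm}

For every $k$ in Definition~\ref{def:HK}, isotropy shows that the matrix \eqref{eq:Hhat} lies in $\HK$. With $K=X_RX_L^+$ we have $J\widehat H=JK-(JK)^T$, and the row and column spaces of $JK$ are orthogonal to each other. Hence
\[
\omega(\widehat H)=(\sigma_1,\dots,\sigma_k,0,\dots,0).
\]
The simplest inequalities in \eqref{eq:U}, those with $P=Q=[r]$, already contain both minimality statements of Proposition~\ref{prop:SS}.

\begin{corollary}\label{cor:norm}
For $\mathbf B$ as in Definition~\ref{def:HK}, the matrix $\widehat H$ minimizes every unitarily invariant norm on $\HK$. For each $0<\gamma<\infty$ it is the only minimizer of $\sum_i\omega_i(H)^\gamma$.
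\end{corollary}

\begin{proof}
Let $H\in\HK$ and $\omega=\omega(H)$. By \eqref{eq:U} we have $\omega_k>0$ and $\sum_{i\le r}\log(\omega_i/\sigma_i)\ge0$ for $r\le k$. Convexity of the exponential function and summation by parts give
\[
\sum_{i\le r}(\omega_i^\gamma-\sigma_i^\gamma)\ge\gamma\sum_{i\le r}\sigma_i^\gamma\log(\omega_i/\sigma_i)\ge0\qquad(r\le k).
\]
For $\gamma=1$, Ky Fan's dominance theorem yields the first claim. If $\sum_{i\le n}\omega_i^\gamma=\sum_{i\le k}\sigma_i^\gamma$, strict convexity forces $\omega=\omega(\widehat H)$. Then $H$ and $\widehat H$ both minimize the Frobenius norm on the affine space $\HK$, so they coincide.
\end{proof}

\subsection{Matrices in $\HK$ for an orthonormal basis}

For an orthonormal basis of a Lagrangian subspace, \cite[Lem.\,1]{SS} states that the least $2$-norm in $\HK$ is one. The full range of the singular values also has a short description in this case.

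\begin{corollary}\label{cor:orth}
Suppose that the basis $\mathbf B$ in Definition~\ref{def:HK} is orthonormal. A nonnegative nonincreasing $\omega\in\R^n$ equals $\omega(H)$ for some $H\in\HK$ if and only if
\begin{equation}\label{eq:orth}
\omega_i\,\omega_{k+1-i}\ \ge\ 1\ \ge\ \omega_{n+1-i}\,\omega_{n-k+i}\qquad(i=1,\dots,k).
\end{equation}
\end{corollary}

\begin{proof}
Here $\sigma(\mathbf B)=(1,\dots,1)$. We use the duality theorem for the Grassmannian of $r$-planes in $\C^k$ \cite[Sec.\,9.4]{FulYT}. It says that the square of the Schubert class of $\lambda(P)$ vanishes unless
\begin{equation}\label{eq:pairing}
p_a+p_{r+1-a}\le k+1\qquad(a=1,\dots,r),
\end{equation}
and that this square is the class of a point if equality holds for all $a$.

By the second statement, $\mathcal I_k$ contains $(\{i,k+1-i\},\{k-1,k\})$ when $2i\ne k+1$, and $(\{i\},\{k\})$ when $2i=k+1$. These pairs give \eqref{eq:orth}. Conversely, assume \eqref{eq:orth} and let $(P,Q)\in\mathcal I_k$. Then \eqref{eq:pairing} holds, so
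\[
\omega_{p_a}\omega_{p_{r+1-a}}\ge1\ge\omega_{n+1-p_a}\omega_{n+1-p_{r+1-a}}.
\]
Taking the product over $a$ gives \eqref{eq:U} and \eqref{eq:L}.
\end{proof}

For example, if $n=3$ and $k=2$, the list $(\tau,1/\tau,0)$ occurs for every $\tau\ge1$. So $\widehat H$ need not minimize the individual singular values.

\subsection{Matrices in $\HK$ with prescribed eigenvalues and singular values}

Now let $\mathbf B=(x_1,\dots,x_n)$ span a Lagrangian subspace $\mathcal L$. Every $H\in\HK$ leaves $\mathcal L$ invariant, because the Krylov space $\mathcal L+H\mathcal L$ is isotropic. By \cite[Thm.\,5]{SS}, the characteristic polynomial of $H|_{\mathcal L}$ can be prescribed. We determine which singular values remain possible once this has been done.

\begin{theorem}\label{thm:eig}
Suppose that $\mathbf B=(x_1,\dots,x_n)$, $n\ge2$, is an ordered basis of a Lagrangian subspace $\mathcal L\subset\R^{2n}$. Let $\chi(z)=z^n+\sum_{j=0}^{n-1}a_jz^j$ be a real polynomial, put
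\[
X=[\,x_1\ \cdots\ x_n\,],\qquad Y=\Big[\,x_2\ \cdots\ x_n\ \ -\sum_{j=0}^{n-1}a_jx_{j+1}\Big],
\]
and let $\alpha$ list the $n$ largest singular values of $YX^+$. For a nonnegative nonincreasing $\omega\in\R^n$, there is an $H\in\HK$ such that $H|_{\mathcal L}$ has characteristic polynomial $\chi$ and $\omega(H)=\omega$ if and only if $(\omega,\alpha)$ is compatible.
\end{theorem}

\begin{proof}
For $H\in\HK$, the matrix of $H|_{\mathcal L}$ in the basis $\mathbf B$ is a companion matrix. Hence a skew-Hamiltonian $H$ lies in $\HK$ and has characteristic polynomial $\chi$ on $\mathcal L$ exactly when $HX=Y$. The columns of $X$ and $Y$ lie in $\mathcal L$, so $X^TJY=0$. The claim is now Theorem~\ref{thm:mapping} with $k=n$.
\end{proof}

\section{Applications}\label{sec:appl}

Theorem~\ref{thm:mapping} also solves an inverse quadratic eigenvalue problem. Consider the undamped gyroscopic system
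\begin{equation}\label{eq:gyro}
\mathsf M\ddot y+\mathsf G\dot y+\mathsf Ky=0,
\end{equation}
where $\mathsf M,\mathsf K\in\R^{n\times n}$ are symmetric positive definite and $\mathsf G\in\R^{n\times n}$ is skew-symmetric; see \cite{TM}. The roots of $\det(z^2\mathsf M+z\mathsf G+\mathsf K)$ are $\pm\imath\omega_1,\dots,\pm\imath\omega_n$, and $\omega_1\ge\dots\ge\omega_n>0$ are the frequencies of the system. We keep $\mathsf M$ and $\mathsf K$ fixed and ask which frequencies can be reached by the choice of $\mathsf G$.

\begin{corollary}\label{cor:gyro}
Let $\mathsf M$ and $\mathsf K$ be real symmetric positive definite, and let $\sigma$ list the frequencies of \eqref{eq:gyro} for $\mathsf G=0$. A positive nonincreasing $\omega\in\R^n$ is the list of frequencies for some real skew-symmetric $\mathsf G$ if and only if
\[
\prod_{i=1}^n\sigma_i=\prod_{i=1}^n\omega_i\qquad\text{and}\qquad
\prod_{q\in Q}\sigma_q\le\prod_{p\in P}\omega_p\quad\text{for all }(P,Q)\in\mathcal I_n.
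\]
\end{corollary}

\begin{proof}
After a real congruence, $\mathsf M=I_n$ and $\mathsf K=\Sigma^2$ with $\Sigma=\diag(\sigma)$. The skew-symmetric matrix
\[
M=\begin{bmatrix}0&\Sigma\\-\Sigma&-\mathsf G\end{bmatrix}
\]
has the characteristic polynomial $\det(z^2I_n+z\mathsf G+\Sigma^2)$. So the frequencies are $\omega(J^TM)$. As $\mathsf G$ varies, $J^TM$ runs through all skew-Hamiltonian solutions of $HX=Y$, where $X=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$ and $JY=\left[\begin{smallmatrix}0\\-\Sigma\end{smallmatrix}\right]$. Since $X^TJY=0$, Theorem~\ref{thm:mapping} and \eqref{eq:cone} give the result.
\end{proof}

For three degrees of freedom the conditions reduce to
\[
\omega_1\ge\sigma_1\ge\omega_2\ge\sigma_3\ge\omega_3,\qquad \omega_1\omega_2\omega_3=\sigma_1\sigma_2\sigma_3.
\]

\section{Conclusions}

For an ordered basis $\mathbf B$ of an isotropic subspace of dimension at least two, the singular values that occur in $\HK$ depend only on $n$ and $\sigma(\mathbf B)$. They are given by the inequalities \eqref{eq:U} and \eqref{eq:L}, each of which is needed for some basis. The nonemptiness of $\HK$ and the minimality of $\widehat H$ are special cases of this description. Inequalities of the same form settle the problem with prescribed eigenvalues for Lagrangian subspaces, and the frequency assignment problem for \eqref{eq:gyro}. Our existence proof is topological and does not give a closed formula for $H$. It also relies on the condition $X^TJY=0$, which every Krylov sequence of a skew-Hamiltonian matrix satisfies; mapping problems without this condition are not covered.

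\end{document}
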